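# Exposed and Hidden Sources: Sharp Error Rates for Non-Parametric Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locating $K$ sources from $M$ energy samples at noise level $\sigma$, when the propagation law is an unknown decreasing Lipschitz function. For one source, Chen and Mitra bounded the squared error by $\mathcal O(M^{-3/2}+\sigma^2M^{-1/2})$, and by nearly $\mathcal O(M^{-2})$ under sparse noise-free sampling. We show that the minimax mean squared error (MSE) has order $M^{-4}+\sigma M^{-2}+\sigma^2M^{-1}$ for one, two and three sources. From four sources on, it has order $M^{-3}+\sigma^2M^{-1}$. This second rate is exact for $K\ge6$, and exact up to a factor $\log^3M$ in its first term for $K=4,5$. The transition is geometric. A source that is heard alone somewhere can be localized at the faster rate, and a source whose range is covered by the other sources cannot.

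## I. Introduction

In underwater search or gas leak detection, the decay of a signal with distance is rarely known in advance. It is then natural to assume only that the received energy decreases with distance, and to ask how accurately $M$ scattered readings determine the sources.

Chen and Mitra [1], following their work on decomposable fields [2], place the readings in a matrix and locate the peaks of its dominant singular vectors. For a single source, Theorems 2 and 3 of [1] bound the squared error, with high probability, by

$$\mathcal O\big(M^{-3/2}+\sigma^2M^{-1/2}\big)\quad\text{and}\quad\mathcal O\big(M^{-2+\alpha}+\sigma M^{-1+\alpha}+\sigma^2\big),\tag{1}$$

for a fully and a sparsely observed grid, respectively, where $0<\alpha<1/2$. Both bounds assume regularity conditions on the error of the singular vectors. No localization error bound is given there for several sources.

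Patra, Banerjee and Michailidis [3] prove $\sqrt M$-consistency for one source under a fixed noise distribution, with more general sensor densities than ours. Their result does not address what is gained as the noise vanishes. Localization from distance comparisons is studied in [4], [5], and Ellenberg and Jain [6] point to $M^{-2}$ as the scale of near-ties among distances in ordinal embedding. Sharp rates for closely spaced sources with a known response appear in [7].

This paper determines the optimal error exponents in the model of [1] for every $K$. The rates involved are

$$\varphi_1=\frac1{M^4}+\frac{\sigma}{M^2}+\frac{\sigma^2}M,\qquad \varphi_2=\frac1{(M\log M)^3}+\frac{\sigma^2}M,\qquad \varphi_3=\frac1{M^3}+\frac{\sigma^2}M .$$

The contributions are as follows.

- Every *exposed* source, meaning one that is heard alone somewhere, can be localized with MSE $\mathcal O(\varphi_1)$. This covers all sources when $K\le3$. It improves every term of (1), without the regularity conditions.
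- For any $K$, all sources can be localized with MSE $\mathcal O(\varphi_3)$.
- We prove lower bounds $\varphi_1$, $\varphi_2$ and $\varphi_3$, according to how many times the range of a source is covered by the others. Hence the minimax MSE has order $\varphi_1$ for $K\le3$, lies between $\varphi_2$ and $\varphi_3$ for $K=4,5$, and has order $\varphi_3$ for $K\ge6$ (Theorem 4).

Several tools are borrowed. Recovering point sources from harmonic moments follows El Badia and Ha-Duong [8]; see [9] for the invariance of such moments under radial blur. Differencing observations with nearly equal index is a device from semiparametric regression [10]. Appendix C adapts multilevel Monte Carlo approximation with control variates, as presented by Krieg [11]. The lower bounds use Le Cam's method with two priors.

Section II states the model, and Section III gives three properties of sums of radial functions. Section IV treats exposed sources. Section V treats the general case and derives the minimax rates. Section VI concludes, and the longer proofs are in the appendices.

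*Notation:* The plane is identified with $\mathbb C$, and $u\cdot v$ is the real inner product. The open disk of radius $r$ about $p$ is $D(p,r)$. For a set, $|\cdot|$ is its area or length. Positive constants $c,C$ may change from line to line and never depend on $M$, $N$, $\sigma$ or the unknown field. All statements are for $M$ above such a constant.

## II. System Model

The target area is $\mathcal A=[-\frac12,\frac12]^2$. As in [1], the sensor at $z_m$ reads

$$y_m=F(z_m)+w_m,\qquad F(z)=\sum_{k=1}^Kg_k(|z-s_k|),\qquad g_k=\alpha_kh .$$

The locations $s_k$, the powers $\alpha_k>0$ and the function $h$ are unknown. Fix $\Delta,R_0\in(0,1]$ and a positive function $\omega$. The class $\mathcal F_K$ consists of the fields satisfying the following conditions.

1. For some unknown range $R\ge R_0$, we have $h=0$ on $[R,\infty)$ and $D(s_k,R)\subset\mathcal A$ for all $k$.
2. Each $g_k$ is 1-Lipschitz, and $g_k(r)-g_k(r+x)\ge\omega(x)$ for $0\le r<r+x\le R$.
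3. $|s_k-s_l|\ge\Delta$ for $k\ne l$.

In [1], $h$ is Lipschitz, concentrated in $\mathcal A$, and strictly decreasing on its support. After a change of units, every such field with distinct sources belongs to a class $\mathcal F_K$. The *masses* $a_k=\int g_k(|z|)\,dz$ lie in $[a_0,1]$, where $a_0=\pi R_0^2\,\omega(R_0/2)/4$.

To place the sensors, divide $\mathcal A$ into $N^2\ge M$ equal square cells. Draw $M$ cells uniformly without replacement, and put one sensor uniformly in each, independently. The cases $N^2=M$ and $M\asymp N\log^2N$ correspond to the two constructions in [1], which leaves the position within a cell unspecified. We also allow $N=\infty$, meaning independent uniform sensors.

The noises $w_m$ are independent of each other and of the positions. They have mean zero and variance at most $\sigma^2$, where $0\le\sigma\le1$.

An estimator returns a set $\hat S$ of at most $K$ points. It may be randomized, and it may use $N$, $\sigma$ and the parameters of the class. The minimax MSE is

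$$\mathcal R_K=\inf_{\hat S}\ \sup\ \mathbb E\sum_{k=1}^K\operatorname{dist}(s_k,\hat S)^2,$$

where the supremum is over $F\in\mathcal F_K$ and the noise distributions.

## III. Localization Based on Radial Symmetry

### A. The Moment Property

By the mean value property, every complex polynomial $H$ satisfies

$$\int H(z)F(z)\,dz=\sum_ka_kH(s_k).\tag{2}$$

These integrals therefore depend on the propagation law only through the masses. Call $(b,t)$ *admissible* if $b\in[a_0,1]^K$ and the points $t_1,\dots,t_K\in\mathcal A$ are $\Delta$-separated.

**Lemma 1** (Stability of the moments). *Let $(a,s)$ and $(b,t)$ be admissible, with $|\sum_ka_ks_k^p-\sum_kb_kt_k^p|\le\varepsilon$ for $0\le p<2K$. Then, after relabeling, $\|s-t\|+\|a-b\|\le C\varepsilon$.*

*Proof.* By boundedness, we may assume that $\varepsilon$ is small. Testing against $\prod_l(z-t_l)\prod_{l\ne k}(z-s_l)$ gives $\prod_l|s_k-t_l|\le C\varepsilon$. At most one factor is below $\Delta/2$, so some $t_l$ is within $C\varepsilon$ of $s_k$. By separation, this defines a bijection. Testing against $\prod_{l\ne k}(z-s_l)/(s_k-s_l)$ then gives $|a_k-b_k|\le C\varepsilon$. ∎

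### B. The Non-Cancellation Property

For a uniformly random unit vector $u$, any $d\neq0$ and any real $x$,

$$\Pr\{|u\cdot d-x|\le\beta\}\le\sqrt{\beta/|d|}.\tag{3}$$

Indeed, for $\beta\le|d|$ the probability is largest for an interval ending at $|d|$, where it equals $\frac2\pi\arcsin\sqrt{\beta/|d|}$.

**Lemma 2** (No cancellation). *Let $t_1,\dots,t_K$ be $\Delta/2$-separated. Let $f_k$ be bounded, radial about $t_k$, and zero beyond radius 1. Then $\sum_k\|f_k\|_p\le C\|\sum_kf_k\|_p$ for $p=1,2$.*

*Proof.* Put $G=\sum_kf_k$ and $\beta=\Delta/(2K^4)$. Suppose that $f_k$ vanishes beyond radius $R_k$, and discard the indices with $R_k\le0$.

By (3), for at least half of all directions $u$, the numbers $t_k\cdot u+R_k$ differ pairwise by more than $\beta$. So some index $k$ leads all the others by more than $\beta$ on a fraction at least $1/(2K)$ of the directions.

For these $u$ and all $r>\max(R_k-\beta,0)$, we have $(t_k+ru-t_l)\cdot u>R_l$ for $l\ne k$. Thus $G=f_k$ at $t_k+ru$. The part of $f_k$ beyond radius $R_k-\beta$ therefore has norm at most $2K\|G\|_p$.

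Remove this part and decrease $R_k$ by $\beta$. The norm of $G$ grows by a factor of at most $2K+1$. After at most $K\lceil1/\beta\rceil$ such steps nothing remains, and summing the norms of the removed parts proves the claim. ∎

### C. The Exposure Property

**Definition 1** (Exposure and depth). Source $k$ is *$\gamma$-exposed* if some point $p$ satisfies $|p-s_k|\le R-\gamma$ and $|p-s_l|\ge R+\gamma$ for all $l\ne k$. It has *depth at least $\kappa$* if every point of the closure of $D(s_k,R)$ lies in at least $\kappa-1$ of the disks $D(s_l,R)$, $l\ne k$. It is *hidden* if it has depth at least 2.

A source is either hidden or exposed for some $\gamma>0$, except in the borderline case where its closed disk is covered by the other closed disks but not by the open ones.

**Proposition 1** (Exposure of the hull). *Every source on the boundary of the convex hull of $\{s_1,\dots,s_K\}$ is $\gamma_0$-exposed, with $\gamma_0=\min(\Delta^2/4,R_0)$. If $K\le3$, this applies to every source.*

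*Proof.* Choose a unit vector $u$ with $u\cdot(s_l-s_k)\le0$ for all $l$. For $l\ne k$, since $R\le1/2$,
$$|s_k+Ru-s_l|\ge\sqrt{R^2+\Delta^2}\ge R+\Delta^2/2.$$
Take $p=s_k+(R-\gamma_0)u$. Among at most three points, none is interior to their convex hull. ∎

## IV. Special Case: Exposed Sources

Consider two sensors that hear only source $k$ and are almost equally far from a trial location $t$. The unknown energy level cancels in the difference of their readings, which then measures a component of $s_k-t$. If the distances are required to agree within $1/P$, there are about $M^2/P$ such pairs, each with an error of order $1/P+\sigma$. Our estimator averages these differences, corrects $t$, and repeats with fresh sensors.

**Theorem 1** (Squared Error Bound for Exposed Sources). *For every $K$ and $\gamma>0$, there is an estimator such that, for all $F\in\mathcal F_K$ and every $\gamma$-exposed source $k$ of $F$,*
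$$\mathbb E\operatorname{dist}(s_k,\hat S)^2\le C\varphi_1 .$$

*Proof.* See Appendix B. ∎

## V. General Case: Arbitrary Number of Sources

### A. Squared Error Bound

No such pairs exist for a hidden source. We use (2) instead, and reduce the variance of the sampled integrals by subtracting a running estimate of the whole field.

**Theorem 2** (Squared Error Bound for All Sources). *For every $K$, $\mathcal R_K\le C\varphi_3$.*

*Proof.* See Appendix C. ∎

### B. Lower Bounds

**Theorem 3** (Lower Bound by Depth). *Suppose that $\omega(x)\le x/4$ for all $x$. Fix $R\ge R_0$ and points $s_1,\dots,s_K$, more than $\Delta$ apart, whose closed disks of radius $R$ lie in the interior of $\mathcal A$. Let source 1 have depth at least $\kappa\in\{1,2,3\}$.*

*Then every estimator has MSE at least $c\varphi_\kappa$ for some field in $\mathcal F_K$ and some noise with $|w_m|\le\sigma$. The field can be taken to have range $R$, unit powers and the given sources, except that $s_1$ is moved by at most $\sqrt{\varphi_\kappa}$. The constants may depend on the fixed configuration.*

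*Proof.* See Appendix D. ∎

### C. The Minimax Rate

**Theorem 4** (Minimax MSE). *Suppose that $R_0\le1/4$, $\Delta\le1/(20K)$ and $\omega(x)\le x/4$. Then, uniformly in $N\ge\sqrt M$ and $0\le\sigma\le1$,*

$$\begin{aligned}
c\varphi_1&\le\mathcal R_K\le C\varphi_1&&\text{for }K\le3,\\
c\varphi_2&\le\mathcal R_K\le C\varphi_3&&\text{for }K=4,5,\\
c\varphi_3&\le\mathcal R_K\le C\varphi_3&&\text{for }K\ge6.
\end{aligned}$$

*The upper bounds hold without the restrictions on $R_0$, $\Delta$ and $\omega$.*

*Proof.* The upper bounds follow from Proposition 1 and Theorems 1 and 2.

For the lower bounds, take $R=1/4$ and $s_1=0$, and space $s_2,\dots,s_K$ equally on the circle $|z|=R/4$. This configuration satisfies the separation and containment conditions of Theorem 3. If $|z|\le R$ and the angle between $z$ and $s_l$ is at most $72^\circ$, then
$$|z-s_l|^2\le|z|^2-\tfrac R2|z|\cos72^\circ+\tfrac{R^2}{16}\le0.91R^2 .$$
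There is at least one such $l\ge2$ when $K\ge4$, and there are at least two when $K\ge6$. Apply Theorem 3 with $\kappa=1,2,3$ in the three cases. ∎

### D. Discussions

*Scaling with the number of sensors:* Without noise, the optimal MSE exponent is 4 for $K\le3$ and 3 for $K\ge4$. The exponents in (1) are below 2 and concern $K=1$ only.

*Effect of noise:* For $K\le3$, the dominant term changes at $\sigma=M^{-2}$ and at $\sigma=M^{-1}$. Once $\sigma\ge M^{-1}$, the rate is $\sigma^2/M$ for every $K$. The rates do not depend on $N$, so the tradeoff between the two bounds in (1) is not intrinsic to the problem.

*Limitations:* The constants depend on $K$, $\Delta$, $R_0$ and $\omega$, and are large. The estimators use these parameters and the sampling law. We make no claim about their performance at practical sample sizes.

## VI. Conclusions

With an unknown propagation law, the accuracy attainable for a source depends on whether it can be heard alone. Up to three sources always can, and they are localized at the optimal single-source rate. With four sources, one can be hidden, and the noise-free MSE exponent drops from 4 to 3. The logarithmic factor for $K=4,5$ and $\sigma\ll1/M$ remains undetermined.

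## Appendix A: Properties of the Sampling Scheme

Sensors are processed in the order drawn. A cell is *used* once its sensor has been processed; for $N=\infty$ the used set is empty. A set is *$\theta$-thin* if it meets every circle with center in $\mathcal A$ and radius at most 1 in length at most $C_0\theta$. The absolute constant $C_0$ is fixed in the following proof.

**Lemma 3.**

*(a) For $f\ge0$, the expected sum of $f(z_{m_1},\dots,z_{m_p})$ over distinct indices is at most $M^p\int_{\mathcal A^p}f$.*

*(b) For real $f$ with $|f|\le1$, $\Pr\{|\frac1n\sum_{m\le n}f(z_m)-\int_{\mathcal A}f|>x\}\le4e^{-nx^2/8}$.*

*(c) Given the past, each later sensor is uniform on the unused part $\mathcal A'$ of $\mathcal A$. For the next $n$ sensors, $\frac{|\mathcal A'|}n\sum f(z_m)$ has variance at most $\frac1n\int_{\mathcal A'}|f|^2$.*

*(d) For fixed $\theta\in(0,1)$, the cells of the first $\lfloor\theta M\rfloor$ sensors form a $\theta$-thin set with probability $1-\mathcal O(M^{-4})$.*

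*Proof.* We use Hoeffding's inequality [12]: the mean of $n$ variables with values in an interval of length $b$, independent or drawn without replacement, exceeds its expectation by $x$ with probability at most $e^{-2nx^2/b^2}$. The case $N=\infty$ is then immediate, so let $N$ be finite.

(a) The sum of the joint densities is at most $N^{2p}\prod_{i<p}\frac{M-i}{N^2-i}\le M^p$.

(b) First draw a point in every cell, and then select $n$ of these points. Apply Hoeffding's inequality to each step with deviation $x/2$.

(c) The remaining cells are drawn without replacement, so distinct terms have nonpositive covariance.

(d) There are $\mathcal O(N^3)$ circles whose $1/N$-neighborhoods are such that every circle in question lies in one of them. Each neighborhood meets at most $C'N$ cells. The number of used cells among these is hypergeometric with mean at most $\theta C'N$. It exceeds $2\theta C'N$ with probability at most $e^{-2\theta^2C'N}$. By convexity, a circle has length at most $4/N$ in any cell. Take $C_0=8C'$, and use a union bound and $N\ge\sqrt M$. ∎

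All selections in Appendices B and C can be made measurable by rounding the intermediate estimates to finite nets of mesh $M^{-4}$. This does not affect the bounds, and we suppress it.

## Appendix B: Proof of Theorem 1

Moving $p$ away from $s_k$ by $\gamma/2$ and then halving $\gamma$, we may assume that

$$\gamma\le|p-s_k|\le R-\gamma,\qquad |p-s_l|\ge R+\gamma\quad(l\ne k).\tag{4}$$

Put $\beta=\omega(\gamma/4)/3$. A small constant $\eta<\gamma/20$ is fixed in Part C. Choose $\theta\in(0,1)$ with $C_0\theta\le\eta\gamma/2$. Only the first $\theta M$ sensors are used.

### A. Initialization

Let $\epsilon$ be a constant that is small in terms of $\eta$. Divide $\mathcal A$ into equal square blocks $Q$ of diameter at most $\epsilon/(4K)$. With $n=\lfloor\theta M/2\rfloor$, estimate the mean of $F$ on $Q$ by $(n|Q|)^{-1}\sum_{m\le n}1_Q(z_m)y_m$.

By Lemma 3(b), and Chebyshev's inequality for the noise, all these estimates are accurate to $\epsilon/4$ with probability $1-\mathcal O(M^{-4}+\sigma^2/M)$. The loss is bounded, so we may work on this event.

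Choose $\tilde F\in\mathcal F_K$ whose block means are within $\epsilon/4$ of the estimates, or any member of the class if there is none. Denote its sources by $\tilde s$ and its range by $\tilde R$. Since $F-\tilde F$ is $2K$-Lipschitz, $\|F-\tilde F\|_\infty\le\epsilon$. By (2) and Lemma 1, $\|s-\tilde s\|\le\eta/2$ after relabeling.

We also have $|R-\tilde R|\le\eta$. Suppose that $R>\tilde R+\eta$, and let $s_l$ have the largest real part. At the point $s_l+R-\eta/2$, we have $F\ge\omega(\eta/2)$ and $\tilde F=0$. This is impossible for $\epsilon<\omega(\eta/2)$. The other case is symmetric.

For each $k$, the estimator looks for a point $p$ satisfying (4) for $\tilde F$, with $\gamma-2\eta$ in place of $\gamma$. If there is none, it outputs $\tilde s_k$. For the exposed source under study, such a point exists. The chosen point satisfies (4) for $F$ with $\gamma-4\eta$. Write $p=\tilde s_k+r_0u_0$ with $r_0>0$ and $|u_0|=1$, and put

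$$u_1=u_0e^{\mathrm i\gamma/4},\qquad u_2=u_0e^{-\mathrm i\gamma/4},\qquad I=[r_0-\gamma/4,\,r_0].$$

Then $I\subset[\gamma/2,R]$. With $g=g_k$, the mean slope $\lambda=(g(r_0-\gamma/4)-g(r_0))/|I|$ lies in $[3\beta,1]$.

### B. Matched Differences

Let $t$ be the current estimate, with $|t-\tilde s_k|\le\eta$, and let $d=s_k-t$. Thus $|d|\le2\eta$. In Parts B and C we condition on the earlier stages, and $C$ does not depend on $\eta$ until $\eta$ is fixed. Define three disjoint regions

$$Q_i=\{t+rv:\ r\in I,\ |v|=1,\ \angle(v,u_i)\le\eta\},\qquad i=0,1,2 .$$

They lie within $\gamma/2+2\eta$ of $p$. Hence they lie in $\mathcal A$, and only source $k$ is heard there. Expanding $|rv-d|$ gives, on $Q_i$,

$$F(t+rv)=g(r-u_i\cdot d)+\zeta,\qquad|\zeta|\le C\eta|d|.\tag{5}$$

We next make the radii exactly uniform by rejection. Each circular arc of $Q_i$ has length at least $\eta\gamma$. While the used set is $\theta$-thin, the next sensor therefore falls in $Q_i$ at radius $r$ with a known density $f_i(r)\ge\eta\gamma/2$. If it does, give it label $i$ with probability $\eta\gamma/(2f_i(r))$. Then, independently of the past, each sensor receives each label with probability $\pi_0=\eta\gamma|I|/2$, and a labeled sensor has radius uniform on $I$.

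If thinness fails, the estimator stops. For the analysis, we continue with fictitious sensors having the same law of labels and radii, with $\zeta=0$ and no noise. By Lemma 3(d), this changes the MSE by $\mathcal O(M^{-4})$.

A stage uses $2n$ sensors and divides $I$ into $P\ge2n$ equal slots. Fix $i\in\{1,2\}$. A slot is *matched* if it contains a radius with label 0 from the first $n$ sensors and a radius with label $i$ from the last $n$. In each matched slot, take the earliest sensor of each kind and subtract the label-0 reading from the label-$i$ reading. Let $q$ be the number of matched slots and $Y_i$ the average difference, with $Y_i=0$ if $q=0$.

Given $q\ge1$, symmetry shows that the matched slots form a uniform $q$-subset. The selected radii are independent and uniform within their slots. Omitting the terms $\zeta$, the conditional mean of $Y_i$ is therefore

$$\frac1{|I|}\int_I\big[g(r-u_i\cdot d)-g(r-u_0\cdot d)\big]dr=\lambda(u_i-u_0)\cdot d+\mathcal O(|d|^2).$$

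The equality follows by shifting the interval of integration and using the Lipschitz bound at its endpoints. Without noise and $\zeta$, each difference is at most $2|d|+1/P$ in absolute value. Since the slots are sampled without replacement, the conditional variance is at most $C(|d|^2+P^{-2}+\sigma^2)/q$. Restoring $\zeta$ by (5) and including the case $q=0$,

$$\mathbb E|Y_i-\lambda(u_i-u_0)\cdot d|^2\le C\eta^2|d|^2+C\big(|d|^2+P^{-2}+\sigma^2\big)\,\mathbb E\frac1{q+1}.\tag{6}$$

Let $V$ be the number of slots hit by label 0 among the first $n$ sensors. Since $n\le P/2$, $V$ stochastically dominates $\mathrm{Bin}(n,\pi_0/2)$. Until $V/2$ slots are matched, each of the last $n$ sensors creates a new match with probability at least $\pi_0V/(2P)$. So, given $V$, $q$ dominates $\min\{V/2,\mathrm{Bin}(n,\pi_0V/(2P))\}$. Applying $\mathbb E(\mathrm{Bin}(n,x)+1)^{-1}\le\min\{1,1/(nx)\}$ twice gives

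$$\mathbb E\frac1{q+1}\le\frac{6P}{\pi_0n}\,\mathbb E\frac1{V+1}\le\frac{12P}{\pi_0^2n^2}.\tag{7}$$

### C. One Update

The points $u_0,u_1,u_2$ form a fixed nondegenerate triangle up to rotation. Let $\hat d$ solve $(u_i-u_0)\cdot\hat d=Y_i$ for $i=1,2$. Let $t^+$ be the projection of $t+\hat d$ onto the closed disk of radius $\eta$ about $\tilde s_k$. This disk contains $s_k$, so convexity gives

$$|s_k-t^+|^2\le|d-\hat d|^2\le(1-\lambda)|d|^2+\lambda^{-1}|\hat d-\lambda d|^2 .$$

Fix $\eta$ so small that the first term of (6) contributes at most $\beta|d|^2$ here. By (7), for a constant $C_2$,

$$\mathbb E|s_k-t^+|^2\le(1-2\beta)|d|^2+C_2\frac P{n^2}\big(|d|^2+P^{-2}+\sigma^2\big).$$

For $n\ge n_*=2C_2/\beta$, choose $P=\max\{2n,\lfloor\min(\beta n^2/C_2,1/\sigma)\rfloor\}$, where $1/0=\infty$. Then $C_2P/n^2\le\beta$, and

$$\mathbb E|s_k-t^+|^2\le(1-\beta)|d|^2+C\big(n^{-4}+\sigma n^{-2}+\sigma^2n^{-1}\big).\tag{8}$$

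### D. Iteration

Choose $\tau>1$ with $\tau^4(1-\beta)<1$. Start from $t=\tilde s_k$ and run stages with $n_j=\lceil n_*\tau^j\rceil$, $j=1,\dots,T$. Here $T$ is the largest integer with $\sum_j2n_j\le\theta M/2$, so $\tau^T\asymp M$. By (8), the final MSE is at most

$$(1-\beta)^T+C\varphi_1\sum_{j=1}^T\big[(1-\beta)\tau^4\big]^{T-j}\le C\varphi_1 .$$

The exceptional events add $\mathcal O(M^{-4}+\sigma^2/M)$. ∎

## Appendix C: Proof of Theorem 2

Let $\rho$ be a small constant with $1/\rho$ an integer. In this appendix, $c$ and $C$ do not depend on $\rho$, while $\mathcal O(\cdot)$ may. Put

$$T=\lfloor\log_2(\rho^4M/3)\rfloor,\qquad\delta_0=\rho/(2T).$$

We use consecutive batches of sizes $n_0=\rho^{-2}2^T$ and $n_j=\rho^{-2}2^j$, $1\le j\le T$. Their total size is at most $\rho^2M$. The estimator stops if the used set ceases to be $\rho^2$-thin, which has probability $\mathcal O(M^{-4})$.

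### A. Initialization

From batch 0, compute $n_0^{-1}\sum z_m^py_m$ for $0\le p<2K$. Let $(b,t^0)$ be an admissible pair whose moments are closest to these in the maximum norm. By (2) and Lemma 1, after relabeling,

$$\|t^0-s\|+\|b-a\|\le C(X+W).$$

Here $X$ is the largest error of the noise-free sample moments, and $W$ is the largest noise term, so $\mathbb EW^2\le C\sigma^2/n_0$. Let $\mathcal G_0$ be the event that the left side is at most $\delta_0$.

All later estimates of $s_k$ are kept in the convex set $\mathcal B_k=\{z\in\mathcal A:|z-t_k^0|\le\delta_0\}$. Outside $\mathcal G_0$, we have $X+W\ge c\delta_0$, so the final error is at most $C(X+W)$. In that case either $X\le W$ or $X\ge c\delta_0/2$. The latter has probability $\mathcal O(M^{-4})$ by Lemma 3(b). Hence the complement of $\mathcal G_0$ contributes $\mathcal O(M^{-4}+\sigma^2/M)$ to the MSE.

### B. Weights That Cancel the Propagation Law

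At stage $j$, write $t=t^{j-1}$ and $\rho_j=\rho(1+j/T)$. For small $\rho$, the points $t_k$ are $\Delta/2$-separated. Let $E_j$ be the union of the cells used so far and the disks $D(t_k,\rho_j)$. Put $U_j=D(0,2)\setminus E_j$ and $U_0=D(0,2)$. A center moves by at most $\rho/T$ per stage, so the sets $U_j$ decrease. Also, $|E_j|\le C\rho^2$.

A circle about $t_k$ with radius in $[\rho_j,1]$ has at most a fraction $C\rho$ of its length in $E_j$. For the used cells, this follows from thinness. A disk about $t_l$, $l\neq k$, contains length at most $4\pi\rho$ of the circle, and meets it only if its radius is at least $\Delta/4$.

Let $\mathcal V$ be the space of sums $G=\sum_kf_k$, where $f_k$ is real, bounded, radial about $t_k$, and supported on $\rho_j\le|z-t_k|\le1$. The preceding observation and Lemma 2 give $\|G\|_{L^p(E_j)}\le C\rho^{1/p}\|G\|_p$ for $p=1,2$. For small $\rho$, it follows that

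$$\sum_k\|f_k\|_2\le C\|G\|_{L^2(U_j)},\qquad\|G\|_{L^1(E_j)}\le C\rho\|G\|_{L^1(U_j)}.\tag{9}$$

Define the polynomial

$$H_k(z)=(z-t_k)\prod_{l\ne k}\Big(\frac{z-t_l}{t_k-t_l}\Big)^2 .$$

It vanishes at every $t_l$, so $\int H_kG=0$ for $G\in\mathcal V$. Its derivative is 1 at $t_k$ and 0 at the other $t_l$.

By (9), the functional $G|_{U_j}\mapsto\int_{E_j}H_kG$ is well defined and has norm at most $C\rho$ on a subspace of $L^1(U_j)$. Apply the Hahn–Banach theorem to its real and imaginary parts. This represents it by a function $v_k$ on $U_j$ with $\|v_k\|_\infty\le C\rho$. The weight $\psi_k=(H_k+v_k)1_{U_j}$ then satisfies

$$\|\psi_k\|_\infty\le C,\qquad\|\psi_k-H_k\|_{L^1(D(0,2))}\le C\rho,\qquad\int\psi_kG=0\quad(G\in\mathcal V).$$

The field $F_t=\sum_lg_l(|\cdot-t_l|)$ agrees on $U_j$ with a member of $\mathcal V$, and $|F-F_t|\le C\|s-t\|$. Therefore $\int\psi_kF=\int\psi_k(F-F_t)$ is within $C\rho\|s-t\|$ of
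$$\int H_k(F-F_t)=\sum_la_lH_k(s_l).$$
On $\mathcal G_0$, both $\|s-t\|$ and $\|a-b\|$ are at most $C\rho$. Taylor expansion of $H_k$ at the points $t_l$ now gives

$$\Big|\,t_k+\frac1{b_k}\int\psi_kF-s_k\Big|\le C\rho\|s-t\|.\tag{10}$$

### C. The Update

Let $\mathcal V_j\subset\mathcal V$ consist of the sums in which each $f_k$ is constant on each of $2^j$ annuli of equal width partitioning $\rho_j\le|z-t_k|\le1$. By the Lipschitz bound, $F$ is within $C(2^{-j}+\|s-t\|)$ of $\mathcal V_j$ in $L^2(U_j)$.

Each annulus has area at least $\rho2^{-j}$. So (9) gives $\|G\|_\infty^2\le C\rho^{-1}2^j\|G\|^2_{L^2(U_j)}$ on $\mathcal V_j$. Hence an orthonormal basis $(\phi_\nu)$ of $\mathcal V_j$ in $L^2(U_j)$, extended by zero, satisfies

$$\sum_\nu\phi_\nu(z)^2\le C2^j/\rho.\tag{11}$$

Set $G_0=0$. Let $\mathcal A'$ be the part of $\mathcal A$ unused before batch $j$. For $\phi$ vanishing outside $U_j$, define

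$$\hat I_j(\phi)=\int_{\mathcal A}\phi\,G_{j-1}+\frac{|\mathcal A'|}{n_j}\sum_{m\in\text{batch }j}\phi(z_m)\big(y_m-G_{j-1}(z_m)\big).$$

Recall that $F=0$ outside $\mathcal A$. By Lemma 3(c), given the past, $\hat I_j(\phi)$ has mean $\int\phi F$ and variance at most

$$\frac1{n_j}\int_{U_j}|\phi|^2\big((F-G_{j-1})^2+\sigma^2\big).\tag{12}$$

Put $G_j=\sum_\nu\hat I_j(\phi_\nu)\phi_\nu$, and let $t_k^j$ be the projection of $t_k^{j-1}+\hat I_j(\psi_k)/b_k$ onto $\mathcal B_k$. The output is $t^T$.

### D. Convergence Analysis

Let $\mathcal G_j$ be the event that $\mathcal G_0$ holds and the cells used before batch $j$ are $\rho^2$-thin. These events decrease, and $\mathcal G_j$ is determined before batch $j$ for $j\ge1$. Put

$$x_j=\mathbb E\big[\|t^j-s\|^21_{\mathcal G_j}\big],\qquad e_j=\mathbb E\big[\|F-G_j\|^2_{L^2(U_j)}1_{\mathcal G_j}\big].$$

On $\mathcal G_0$, we have $s_k\in\mathcal B_k$, so the projection does not increase the error. From (10)–(12) and $U_j\subset U_{j-1}$,

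$$\begin{aligned}
x_j&\le C\rho^2x_{j-1}+C\rho^22^{-j}(e_{j-1}+\sigma^2),\\
e_j&\le C(4^{-j}+x_{j-1})+C\rho\,(e_{j-1}+\sigma^2).
\end{aligned}$$

With this $C$, let $C_1=\max(K^2,5C+1)$ and $\epsilon_j=4^{-j}+\sigma^2$. We claim that $x_j\le2^{-j}\epsilon_j$ and $e_j\le C_1\epsilon_j$. Both hold at $j=0$. If they hold at $j-1$, then $\epsilon_{j-1}\le4\epsilon_j$ gives

$$x_j\le C\rho^2(9+4C_1)2^{-j}\epsilon_j,\qquad e_j\le\big(5C+C\rho(4C_1+1)\big)\epsilon_j .$$

For small enough $\rho$, the induction closes. Thus $x_T\le8^{-T}+\sigma^22^{-T}=\mathcal O(\varphi_3)$. Adding the exceptional events completes the proof. ∎

## Appendix D: Proof of Theorem 3

We draw $h$ at random, independently of the sensors, and show that a small shift of source 1 barely changes the law of the data.

### A. A Perturbation Lemma

**Lemma 4.** *Let $\xi$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. For any vector $b$ and square matrix $Q$, the total variation distance between the laws of $\xi$ and $\xi+b+Q\xi$ is at most $C(\|b\|+\|Q\|_{\mathrm F})$. The constant does not depend on the dimension.*

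*Proof.* We may assume that $\|Q\|_{\mathrm F}\le1/2$. For $0\le\tau\le1$, put
$$\Phi_\tau(x)=x+\tau(b+Qx),\qquad b'=(I+\tau Q)^{-1}b,\qquad Q'=(I+\tau Q)^{-1}Q.$$
Then $\|b'\|\le2\|b\|$ and $\|Q'\|_{\mathrm F}\le2\|Q\|_{\mathrm F}$. The scores $\chi_i=-\pi\tan(\pi\xi_i/2)$ satisfy $\mathbb E\chi_i=0$, $\mathbb E\xi_i\chi_i=-1$ and $\mathbb E\chi_i^2=\pi^2$.

Let $f$ be smooth with $|f|\le1$. The density vanishes on the boundary of the cube, so integration by parts gives

$$\frac d{d\tau}\mathbb Ef(\Phi_\tau(\xi))=\mathbb E\big[\nabla(f\circ\Phi_\tau)(\xi)\cdot(b'+Q'\xi)\big]=-\mathbb E\big[f(\Phi_\tau(\xi))Z\big],$$

where

$$Z=\sum_ib_i'\chi_i+\sum_iQ'_{ii}(1+\xi_i\chi_i)+\sum_{i\ne j}Q'_{ij}\xi_j\chi_i .$$

Each of the first two sums has independent centered terms. In the third, two terms are uncorrelated unless they have the same unordered pair of indices. Hence $\mathbb EZ^2\le C(\|b\|^2+\|Q\|_{\mathrm F}^2)$. Integrate over $\tau$ and take the supremum over $f$. ∎

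### B. Reduction to Private Coordinates

For $0\le j\le J$, let $\ell_j=R2^{-j}/M$, and let $\lambda_j>0$ satisfy $\sum_j\lambda_j\le1/8$. With the hat function $\Lambda(x)=(1-|x|)_+$, put

$$h_\xi(r)=\tfrac12(R-r)_++\sum_{j=0}^J\lambda_j\ell_j\sum_{\nu=1}^{2^jM-1}\xi_{j\nu}\Lambda(r/\ell_j-\nu),\qquad w_m=\sigma\xi_m .$$

The vector $\xi$ of all the $\xi_{j\nu}$ and $\xi_m$ is distributed as in Lemma 4. The function $h_\xi$ vanishes from $R$ on, and its slope on $(0,R)$ lies in $[-3/4,-1/4]$.

We compare the hypotheses that source 1 is at $s_1$ and at $s_1+\delta$. For small $\delta>0$, both give fields in $\mathcal F_K$. Call sensor $m$ *relevant* if $|z_m-s_1|<R+\delta$. Only relevant sensors are affected by the shift.

Condition on the positions. Under the first hypothesis, $y=y^0+A\xi$ for a matrix $A$ with nonnegative entries. A coordinate of $\xi$ is *private* to sensor $m$ if its column vanishes outside row $m$. Let $A_m$ be the largest entry of row $m$ in a private column, or 0 if there is none. Define

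$$\Gamma=\sum_{m\text{ relevant}}A_m^{-2}\in[0,\infty].$$

The shift changes reading $m$ by an affine function $d_m(\xi)$. Since $|d_m|\le\delta$ on the cube, the absolute values of its coefficients, including the constant term, sum to at most $\delta$.

Suppose that $\Gamma<\infty$. For each relevant $m$, add $d_m(\xi)/A_m$ to a private coordinate attaining $A_m$. These coordinates are distinct. We obtain $\xi'=\xi+b+Q\xi$ with $\|b\|^2+\|Q\|_{\mathrm F}^2\le\delta^2\Gamma$. Moreover, $y^0+A\xi'$ is exactly the data under the second hypothesis. By Lemma 4, the conditional laws of the data are within $C\delta\sqrt\Gamma$ in total variation.

Suppose now that $\Pr\{\Gamma\le\Gamma_0\}\ge1/2$ and $\delta=c\,\Gamma_0^{-1/2}$, with $c$ small. Then the joint laws of positions and readings are within $3/4$ in total variation. A set of $K$ points cannot be closer than $\delta/2$ to all $K+1$ points $s_1,s_1+\delta,s_2,\dots,s_K$. So the losses under the two hypotheses sum to at least $\delta^2/4$. Under one hypothesis, and hence for some realization of $h_\xi$,

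$$\mathrm{MSE}\ge\delta^2/32\ge c/\Gamma_0.\tag{13}$$

The noise coordinates are private, so $\Gamma\le M/\sigma^2$ when $\sigma>0$. This already gives the lower bound $c\sigma^2/M$. For the remaining terms we take $\delta\le\ell_J$.

### C. Counting Crowded Sensors

Fix a level $j$, and write $\ell=\ell_j$ and $r_{mk}=|z_m-s_k|$. A radius $r_{mk}$ is *usable* if it lies in $[\ell,R-\ell]$. A *rival* for this radius is a sensor $m'\ne m$ with $|r_{m'k'}-r_{mk}|\le2\ell$ for some $k'$. Sensor $m$ is *free* at level $j$ if it has a usable radius with no rival. In that case, the hat centered nearest to this radius is private to $m$, and

$$A_m\ge\lambda_j\ell_j/2.\tag{14}$$

Let $X_j$ count the relevant sensors that are not free at level $j$. We claim that

$$\mathbb EX_j\le C(\mu_j+\sqrt{\mu_j}),\qquad\mu_j=M2^{-\kappa j}.\tag{15}$$

All the following expected counts use Lemma 3(a). The rivals for a given usable radius lie in $K$ annuli of total area at most $C\ell$.

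Let $\kappa=1$. The relevant positions with unusable $r_{m1}$ have area at most $C\ell$. Every other sensor counted by $X_j$ has a rival for $r_{m1}$. So $\mathbb EX_j\le CM\ell+CM^2\ell\le C\mu_j$.

Let $\kappa\ge2$. By compactness, for large $M$, every relevant position is within $R-\ell_0$ of at least $\kappa-1$ sources other than $s_1$. We split the sensors counted by $X_j$ into four groups.

1. Sensors within $\ell$ of a source contribute at most $CM\ell^2$. All other relevant sensors have at least $\kappa-1$ usable radii besides $r_{m1}$.

2. Among the others, consider those with $r_{m1}>R-\ell$, or with two radii within $4\ell$ of each other. They lie in an annulus or in strips around perpendicular bisectors, of total area at most $C\ell$. Each has a rival, so they contribute at most $CM^2\ell^2$.

3. Every remaining sensor has $\kappa$ usable radii, more than $4\ell$ apart, each with a rival. Those for which these rivals can be chosen distinct contribute at most $CM(M\ell)^\kappa\le C\mu_j$.

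4. Otherwise, one sensor is a rival for two of the radii, necessarily through two different sources. It then lies in the intersection of two annuli of width at most $4\ell$ with distinct centers. On a circle of radius $r$ about the first center, membership in the second annulus confines $u\cdot d$ to an interval of length $C\ell/r$. Here $u$ is the direction and $d$ joins the centers. By (3), the corresponding arcs have length at most $C\sqrt{r\ell}$, so the intersection has area at most $C\ell^{3/2}$. This group contributes at most $CM^2\ell^{3/2}$.

Groups 1, 2 and 4 together contribute at most $C(M2^{-3j})^{1/2}\le C\sqrt{\mu_j}$. This proves (15).

### D. Choice of the Scales

Each choice of $J$ below has $\mu_J\ge c$, so $\mathbb EX_j\le C\mu_j$ for all $j\le J$. At most $X_{j-1}$ relevant sensors are free for the first time at level $j$, where $X_{-1}=M$. By (14), the expected contribution to $\Gamma$ of the sensors that are free at some level is at most

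$$CM^3\sum_{j=0}^J2^{(2-\kappa)j}\lambda_j^{-2}.\tag{16}$$

*The noise-free terms.* Let $J$ be the first level at which the right side of (15) is at most $1/4$. Then $2^{\kappa J}\asymp M$, and $X_J=0$ with probability at least $3/4$. By (16) and Markov's inequality, $\Pr\{\Gamma\le\Gamma_0\}\ge1/2$ for the following choices.

| $\kappa$ | $\lambda_j$ | $\Gamma_0$ | order of $\ell_J$ |
|---|---|---|---|
| 1 | $c\,2^{-(J-j)/4}$ | $CM^4$ | $M^{-2}$ |
| 2 | $1/(8J+8)$ | $C(M\log M)^3$ | $M^{-3/2}$ |
| 3 | $c\,2^{-j/4}$ | $CM^3$ | $M^{-4/3}$ |

In each row, $\delta=c\,\Gamma_0^{-1/2}\le\ell_J$ for small $c$. So (13) gives the first term of $\varphi_\kappa$.

*The middle term of $\varphi_1$.* This term is dominated by the other two unless $M^{-2}\le\sigma\le M^{-1}$. In that range, take $\kappa=1$, $J=\lfloor\log_2(1/(M\sigma))\rfloor$ and $\lambda_j=c\,2^{-(J-j)/4}$. Then (16) is at most $CM^2/\sigma$.

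The relevant sensors that are never free still have $A_m\ge\sigma$. Their expected contribution to $\Gamma$ is at most $\mathbb EX_J/\sigma^2\le CM^2/\sigma$. We may therefore take $\Gamma_0=CM^2/\sigma$. Since $\ell_J\asymp\sigma\ge M^{-2}$, we have $\delta=c\sqrt\sigma/M\le\ell_J$ for small $c$. Now (13) gives the lower bound $c\sigma/M^2$.

Each term of $\varphi_\kappa$ is thus a lower bound up to a constant. Choosing the construction for the largest term completes the proof. ∎
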